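# Radicals Beyond the Confidence Range: Stable States and Slow Capture in a Low-Noise Bounded Confidence Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fokker–Planck equation of noisy bounded confidence dynamics with distributed radicals and the even 2-periodic boundary condition. The confidence range $R$ and the radicals are fixed, and the noise level $\sigma$ is small. The radicals form $G$ single-peaked groups, each of relative mass below $1/4$, at distance at least $6R$ from one another and from the extreme opinions. We prove that (i) exactly $G+2$ stationary states are stable, namely a consensus at each group and at each extreme, and (ii) an open dense set of initial densities converges to these states.

We then show that (iii) a narrow consensus, formed at least $2R$ from all radicals and $R$ from the extremes, drifts to a neighboring group or extreme, provided it does not start at one of $G+1$ watershed opinions. The watershed between two groups lies within $R/4$ of the midpoint of their gap, however unequal the groups are. Finally, (iv) let $d$ be the distance from the consensus to the nearest radical or to its own mirror image, whichever is smaller. If $d\ge 7R/2$, the capture takes time $\exp((I+o(1))R^2/\sigma^2)$, with an explicit exponent $I$ between $d/R-3/2$ and $d/R-1$.

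## 1. Introduction

In a bounded confidence model, each individual listens only to opinions within a distance $R$ of their own [1]. Radicals, who never change their opinions, act as an input to this system, and a basic question is how the final opinion profile depends on that input [2, 3]. Without noise, the reach of the radicals is finite. A consensus formed more than $R$ away from all of them stays where it is.

Noise changes this in a finite population. A cluster performs a random walk [4, 5] and can meet the radicals by chance; see [6] for results in discrete time. The diffusivity of the walk is inversely proportional to the size of the cluster. This mechanism is therefore absent from the macroscopic model, which is a nonlinear Fokker–Planck (FP) equation.

Kolarijani, Proskurnikov and Mohajerin Esfahani [7] introduced the FP equation with distributed radicals and the even 2-periodic boundary condition. Extending [8], they proved well-posedness and, for large noise, convergence to a state close to the uniform one. They examined small noise, where clusters form, by Fourier approximations and simulation. They distinguish clusters at the radicals, at the extremes, and elsewhere, and argue that the third kind disappears from a finite population but may persist in the macroscopic model. Goddard et al. [9] give a further numerical study.

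The closest rigorous results in the clustered regime concern equations without radicals. The order-disorder transition is analyzed in [10, 11]. Gerber et al. [12] prove that global minimizers of the free energy are uniform or single clusters. They also argue that separated clusters of the FP equation exchange mass but do not move; see [13] for mass exchange in a related model. These results do not determine which states are locally stable in the presence of radicals, or which one a solution selects.

We address both questions for weak, well-separated groups of radicals. Noise maintains a dilute background of individuals throughout the opinion space, and this background relays influence in steps of length $R$. As a result, a macroscopic cluster does move, and radicals attract it from far outside the confidence range. Each step attenuates the force by a factor of about $e^{-R^2/\sigma^2}$, so proximity matters much more than mass.

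**Main Contributions.** For $G$ weak, separated, single-peaked groups (Assumption 2.1) and sufficiently small noise,

- (i) there are exactly $G+2$ stable stationary states, and all other stationary states are linearly unstable (Theorem 2.2);
- (ii) generic solutions converge to one of the stable states, so clusters of the third kind generically disappear from the macroscopic model too (Theorem 2.3);
- (iii) for a narrow initial consensus away from the radicals, the extremes and the watersheds, we identify the limit and bound the capture time, with the exact exponent when the consensus is sufficiently remote (Theorem 2.4);
- (iv) the watersheds are determined, up to a fraction of $R$, by the positions of the radicals alone (Corollary 2.5).

The proofs follow the general strategy of slow motion theory [14, 15]. The drift towards an extreme opinion resembles the drift of a spike towards the boundary in nonlocal reaction-diffusion equations [16]. The difficulty here is that the force is exponentially smaller than the error of the semi-Gaussian cluster profile of [5, 7]. We use instead a product of exact profiles, whose residual is no larger than the interaction being computed.

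Section 2 states the results. Section 3 constructs the cluster profile and computes the force on it. Section 4 treats stationary states and generic convergence, Section 5 treats capture, and Section 6 discusses the scope of the results.

**Notations.** We write $X=[0,L]$ and $\mathbb T=\mathbb R/2L\mathbb Z$, and identify functions on $X$ with even functions on $\mathbb T$. For $x\in\mathbb T$, $|x|$ is the distance to $0$. Convolution on $\mathbb T$ is denoted by $\star$, and unmarked integrals are over $X$. Limits refer to $\beta\to\infty$, and constants $c,C>0$ are independent of $\beta$. We write $f\lesssim g$ if $|f|\le e^{o(\beta)}g$, and $f\doteq g$ if $e^{-o(\beta)}g\le f\le e^{o(\beta)}g$. Both relations are uniform in the remaining variables.

## 2. Model Description and Main Results

### 2.1. Macroscopic Model at Low Noise

The model of [7] is
$$\rho_t=\big(\rho\; w\star(\rho+M\rho_r)\big)_x+\tfrac{\sigma^2}{2}\rho_{xx},\qquad w(x)=x\,\mathbf 1_{|x|\le R}.$$
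Here $\rho$ and $\rho_r$ are the probability densities of normal and radical opinions on $[0,1]$, extended evenly and 2-periodically, and $M$ is the relative mass of the radicals.

From now on we take $R$ as the unit of opinion and set
$$L=1/R,\qquad \beta=R^2/\sigma^2,\qquad \tau=t/(2\beta),\qquad k(x)=(1-|x|^2)_+ .$$
With densities normalized on $X$, the equation becomes
$$\rho_\tau=\rho''-\beta(\rho\,\Phi_\rho')',\qquad \Phi_\rho=k\star\rho+V,\qquad V=M\,k\star\rho_r. \tag{1}$$

Put $K(x,y)=k(x-y)+k(x+y)$, and write $K(\mu,\nu)=\iint K\,d\mu\,d\nu$ for measures on $X$. Then $\Phi_\mu=\int K(\cdot,y)\,d\mu(y)+V$. The second term of $K$ is the attraction of the *mirror image* created by the even extension. We abbreviate $\Phi_{\delta_z}$ to $\Phi_z$. Define
$$E(\mu)=\tfrac12K(\mu,\mu)+\int V\,d\mu,\qquad F(\rho)=\int\rho\log\rho-\beta E(\rho),\qquad D(\rho)=\int\rho\,\big|(\log\rho-\beta\Phi_\rho)'\big|^2 .$$

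**Assumption 2.1 (Radical groups).** The density $\rho_r$ is Lipschitz and is supported in intervals $[a_i,b_i]$, $i=1,\dots,G$, with the following properties.

- (A1) *Separation:* $a_1\ge6$, $a_{i+1}-b_i\ge6$ and $b_G\le L-6$.
- (A2) *Weakness:* $v:=\max V<1/4$.
- (A3) *Single peaks:* there is $A_i\in[a_i,b_i]$ such that $V'>0$ on $(a_i-1,A_i)$, $V'<0$ on $(A_i,b_i+1)$, and $V''(A_i)<0$.

Given (A1), condition (A2) holds if each group has relative mass below $1/4$. Condition (A3) holds for any group of width at most one. It also holds for any symmetric group whose density decreases strictly from its center to the ends of its support, such as the triangular profile of [7]. Both facts follow from
$$(k\star f)'(x)=2\int_0^1y\,[f(x+y)-f(x-y)]\,dy,\qquad (k\star f)''(x)=2\Big[f(x-1)+f(x+1)-\int_{x-1}^{x+1}f\Big]. \tag{2}$$
We set
$$J=\operatorname{supp}V=\bigcup_i\,[a_i-1,b_i+1],\qquad \mathcal A=\{0,A_1,\dots,A_G,L\}.$$
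The $G+1$ components of $X\setminus J$ are called *gaps*.

We use the following standard facts; see [7] and [17, Chapters 3–5]. The nonlinearity in (1) is a continuous polynomial map $L^2\to H^{-1}$ and $H^1\to L^2$, and the drift is bounded. Solutions starting from $L^2$ probability densities are therefore global and depend smoothly on their data. For $\tau>0$ they are classical and belong to
$$\mathcal X=\Big\{\rho\in H^1(X):\ \rho>0,\ \textstyle\int\rho=1\Big\}.$$
Orbits are precompact in $\mathcal X$ for $\tau\ge1$, and $dF/d\tau=-D$. Hence all their limit points are stationary, which means $\rho\propto e^{\beta\Phi_\rho}$.

The linearization at a stationary state acts on functions $h$ with $\int h=0$. It has compact resolvent and is self-adjoint for the squared norm $\int(\int_0^xh)^2/\rho$. Its quadratic form is $-\mathcal Q$, where
$$\mathcal Q(h)=\int h^2/\rho-\beta K(h,h).$$
Thus the state is linearly unstable if $\mathcal Q$ takes a negative value on such functions. It is locally exponentially stable in $\mathcal X$ if $\mathcal Q$ is positive definite on them.

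### 2.2. Main Theoretical Results

Throughout, $L$, $M$ and $\rho_r$ are fixed. Our first result lists all stable opinion profiles.

**Theorem 2.2 (Stable states).** *Under Assumption 2.1, there is $\beta_0$ such that for $\beta\ge\beta_0$ equation (1) has $G+2$ locally exponentially stable stationary states $\rho^A$, $A\in\mathcal A$. They satisfy $\rho^A\to\delta_A$ weakly as $\beta\to\infty$. Every other stationary state is linearly unstable.*

These states describe the long-time behavior of generic solutions.

**Theorem 2.3 (Generic consensus).** *Under Assumption 2.1 and for $\beta\ge\beta_0$, the initial densities whose solutions converge to one of the $\rho^A$ form an open dense subset of $\mathcal X$.*

To say which state is selected, let $\{y\}=y-\lfloor y\rfloor$, and define for $y,d\ge0$
$$\theta(y)=\lfloor y\rfloor+\{y\}^2,\qquad \Theta(d)=\min_{0\le y\le d}\,[\theta(y)+\theta(d-y)]-1 .$$
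Both functions are Lipschitz and strictly increasing. Since $\theta(y)=y-\{y\}(1-\{y\})$, we have $y-\frac14\le\theta(y)\le y$ and
$$\Theta(j+s)=j-1+s^2/2\qquad(j=0,1,\dots;\ \tfrac12\le s\le\tfrac32), \tag{3}$$
with the minimum attained at $y=s/2$. For $z$ in a gap, put
$$I^-(z)=\min\Big\{\Theta(2z),\ \min_{x\in J,\ x<z}[\theta(z-x)-V(x)]\Big\},$$
$$I^+(z)=\min\Big\{\Theta(2L-2z),\ \min_{x\in J,\ x>z}[\theta(x-z)-V(x)]\Big\},$$
and $I=\min\{I^-,I^+\}$. The leftward and rightward pulls on a cluster at $z$ will have exponents $I^-(z)$ and $I^+(z)$.

Let $d^-(z)$ be the smaller of $2z$ and the distance to the nearest radical on the left. Let $d^+(z)$ be the smaller of $2L-2z$ and the distance to the nearest radical on the right. The bounds on $\theta$ and (A2) give
$$d^\pm-\tfrac32\le I^\pm\le d^\pm-1. \tag{4}$$
On each gap, $I^-$ is strictly increasing and $I^+$ is strictly decreasing. By (4) and (A1), they cross exactly once. We call the crossing points $w_0<\dots<w_G$ *watersheds*. They divide $X$ into $G+2$ *cells*, each containing one point of $\mathcal A$.

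**Theorem 2.4 (Capture).** *Let Assumption 2.1 hold. Let $\rho_0$ be a bounded probability density, independent of $\beta$, supported within distance $\ell$ of its mean $z_0$, where $\ell^2<\frac14-\max\{v,\frac18\}$. Suppose that $1\le z_0\le L-1$, that $\operatorname{dist}(z_0,J)\ge1$, and that $z_0$ is not a watershed. Let $A\in\mathcal A$ lie in the cell of $z_0$.*

*Then, for all large $\beta$, the solution converges to $\rho^A$. The first time $T$ at which $\int|x-A|\,\rho\le\frac12$ satisfies*
$$I(z_0)\le\liminf\frac{\log T}{\beta}\le\limsup\frac{\log T}{\beta}\le\max\{I(z_0),2\}.$$

Inequality (4) gives the following consequence.

**Corollary 2.5 (Proximity decides).** *Under Assumption 2.1,*
$$\Big|w_0-\frac{a_1}3\Big|\le\frac16,\qquad \Big|w_i-\frac{b_i+a_{i+1}}2\Big|\le\frac14\quad(0<i<G),\qquad \Big|w_G-\frac{b_G+2L}3\Big|\le\frac16 .$$
*In Theorem 2.4, if $d=\min\{d^-(z_0),d^+(z_0)\}\ge\frac72$, then $\beta^{-1}\log T\to I(z_0)\in[d-\frac32,d-1]$.*

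For example, the cell of a single narrow group covers about two thirds of the opinion space. This holds however small the group is, and at every position allowed by (A1).

**Remark 2.6 (Connection to existing works).** The stability theorem of [7] gives a single attractor for large noise, while Theorems 2.2 and 2.3 give $G+2$ attractors for small noise. The picture of immobile clusters in [12] concerns the time scale of mass exchange, which is at most about $e^{\beta}$ in our units. Theorem 2.4 shows that a remote cluster moves on longer time scales.

## 3. Cluster Profile and Its Interactions

This section constructs an approximate cluster at each position $z$ and estimates its velocity. Fix constants
$$\max\{v,\tfrac18\}=\gamma_0<\gamma_1<\gamma_2<\gamma_3<\gamma_4<\tfrac14,$$
with $\gamma_4\le\frac14-\ell^2$ when proving Theorem 2.4. Set $\kappa=e^{-\beta\gamma_1}$ and $\eta=e^{-\beta\gamma_2}$, so that $\eta/\kappa$ is exponentially small. Define
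$$Z=\{z\in X\setminus J:\ I(z)\ge\gamma_2\},\qquad Z_0=\{z\in[1,L-1]:\ \operatorname{dist}(z,J)\ge\tfrac34\}.$$
The set $Z$ consists of one closed interval in each gap. Since $\gamma_2>\frac18=\Theta(\frac32)$, every $z\in Z$ satisfies $\frac34<z<L-\frac34$ and $\operatorname{dist}(z,J)>\frac14$. On $Z_0$ we have $I>\frac14$, so $Z_0$ lies in the interior of $Z$.

### 3.1. Profile of an Isolated Cluster

In the next lemma, $n$ is the background density. The functions $q$ and $p$ are the excess densities produced by one cluster and by the radicals, respectively.

**Lemma 3.1 (Profiles).** *For large $\beta$ there are $n>0$ and even $C^2$ functions $q,p\ge0$ on $\mathbb T$, with $q$ nonincreasing on $X$, such that*
$$Q:=n+q=ne^{\beta k\star q},\qquad n+p=ne^{\beta(V+k\star p)},\qquad Ln+\int_{\mathbb T}q+\tfrac12\int_{\mathbb T}p=1. \tag{5}$$
*With $\alpha=Q'/Q=\beta k\star q'$, the following hold.*

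1. *$n\doteq e^{-\beta}$, $k\star q\to k$ uniformly, and $p\le ne^{1+\beta V}\lesssim e^{-3\beta/4}$.*
2. *$q(x)\doteq e^{-\beta\theta(|x|)}$.*
3. *$|\alpha|+|\alpha'|\lesssim q/Q$, and hence $|q'|+|q''|\lesssim q$.*
4. *$-q'\doteq q$ on $[\frac14,L-1]$, and $q''\doteq q$ on $[1,L-1]$.*

*Proof.* Consider the pairs of even nonnegative functions in $L^1(\mathbb T)$ with $q$ nonincreasing on $X$ and
$$\int_{\mathbb T}q\le1,\qquad \int_{-1/2}^{1/2}q\ge1-\frac1\beta,\qquad \int_{\mathbb T}p\le\frac1\beta .$$
They form a closed convex set. Map such a pair to $\big(n(e^{\beta k\star q}-1),\ n(e^{\beta(V+k\star p)}-1)\big)$, choosing $n$ so that the image satisfies the last equation in (5). This map is continuous and compact, and it preserves the monotonicity of $q$ by (2).

For $|x|\le\frac12$ we have $\beta k\star q=\beta(1-m_2-x^2)+O(1)$, where $m_2=\int_{-1/2}^{1/2}y^2q\le\frac14$. Hence $n\le C\sqrt\beta\,e^{-\beta(1-m_2)}$. The two components of the image are therefore bounded by $C\sqrt\beta\,e^{-\beta\min\{x^2,1/4\}}$ and $C\sqrt\beta\,e^{-\beta/2}$. So the set is invariant for large $\beta$, and Schauder's theorem gives a solution of (5). The same bounds show that $q\to\delta_0$, and item 1 follows.

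*Item 2.* For fixed $x\in[0,1)$, item 1 gives $-\beta^{-1}\log q(x)\to x^2$. For $1\le x\le L$ and small $\delta>0$, monotonicity gives
$$c_\delta\,n\beta\,q(x-1+\delta)\le q(x)\le n\big(e^{2\beta q(x-1)}-1\big).$$
For fixed $x>1$, the right side is eventually at most $4n\beta q(x-1)$. At $x=1$ we use the upper bound $q(1)\le q(1-\delta)$ instead. Since $\theta(x)=1+\theta(x-1)$, induction on $\lfloor x\rfloor$ gives $-\beta^{-1}\log q\to\theta$ pointwise on $X$. The functions are monotone and the limit is continuous, so the convergence is uniform.

*Item 3.* For $|x|\le1$ we have $q/Q\doteq1$ and $|\alpha|+|\alpha'|\lesssim1$. For $1\le x\le L$, formula (2) gives $|\alpha|+|\alpha'|\le C\beta q(x-1)\doteq q(x)/Q(x)$. Finally, $q'=\alpha Q$ and $q''=(\alpha'+\alpha^2)Q$.

*Item 4.* In $-\alpha(x)=2\beta\int_0^1y[q(x-y)-q(x+y)]\,dy$ the integrand is nonnegative. Restrict the integral to a short interval ending at $y_0=\min\{x,1\}$. There $q(x+y)\le\frac12q(x-y)$ by item 2. Letting the length of the interval tend to zero after $\beta\to\infty$, we get
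$$-\alpha(x)\ge e^{-o(\beta)}q(x-y_0)\doteq q(x)/Q(x).$$
For $x\ge1$ we also have $\int_{x-1}^{x+1}q\le\frac14q(x-1)+2q(x-\frac34)\le\frac12q(x-1)$. By (2), $q''\ge n\alpha'\ge n\beta q(x-1)\doteq q(x)$. The matching upper bounds are in item 3. ∎

Thus the excess density of a cluster repeats its Gaussian shape at each multiple of the confidence range, lowered each time by a factor of about $e^{-\beta}$.

### 3.2. Interaction with Radicals and Mirror Image

Define
$$S=q-n\beta k\star q,\qquad P=p-n\beta k\star p .$$
For $f\in\{q,Q,\alpha,S\}$, write $f_z=f(\cdot-z)$. Put $N_z=q_{-z}+p$ and $\Sigma_z=S_{-z}+P$. The identity $\alpha=\beta k\star q'$ and the symmetry of $k$ give
$$S'=\alpha q,\qquad \int_{\mathbb T}S_z'N_z=\int_{\mathbb T}q_z'\Sigma_z,\qquad \int_{\mathbb T}S_z''N_z=\int_{\mathbb T}q_z''\Sigma_z. \tag{6}$$

Our approximate cluster is the even function
$$\hat\rho_z=\frac{Q_zQ_{-z}(n+p)}{n^2}=Q_z+N_z+\Delta_z,\qquad \Delta_z=\frac{q_zN_z+q_{-z}p}{n}+\frac{q_zq_{-z}p}{n^2}.$$
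By (5), its mass on $X$ is $1+\varepsilon_z$, where $\varepsilon_z=\int\Delta_z$. The probability density $\bar\rho_z=\hat\rho_z/(1+\varepsilon_z)$ satisfies the exact identity
$$\log\bar\rho_z-\beta\Phi_{\bar\rho_z}=\text{const}-\beta k\star(\Delta_z-\varepsilon_z\bar\rho_z). \tag{7}$$

We call a quantity *negligible* if it is $\lesssim e^{-\beta(I(z)+c)}$ for some $c>0$ independent of $z$. The symbol $\approx$ denotes equality up to a negligible quantity.

**Lemma 3.2 (Interaction integrals).** *Let $z\in Z$.*

1. *$\varepsilon_z\lesssim e^{-\beta I(z)}$ and $n^{-2}\int_{\mathbb T}q_zq_{-z}p\approx0$.*
2. *$-n^{-1}\int_{\mathbb T}q_z'\Sigma_z\approx W^+-W^-$, where $0\le W^\pm\lesssim e^{-\beta I^\pm(z)}$. Moreover, $W^\pm\doteq e^{-\beta I(z)}$ whenever $I^\pm(z)=I(z)$.*
3. *If $z$ is within $\frac14$ of a watershed, then $n^{-1}\int_{\mathbb T}q_z''(\Sigma_z+S_{-z})\doteq e^{-\beta I(z)}$.*

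*Proof.* Let $d=2\min\{z,L-z\}>\frac32$ be the distance from $z$ to $-z$. Lemma 3.1 gives $n^{-1}\int_{\mathbb T}q_zq_{-z}\lesssim e^{-\beta\Theta(d)}$.

Let $\tilde J=J\cup(-J)$ and $\mathcal Tf=2n\beta k\star f$. By (5), $p\le p\mathbf 1_{\tilde J}+\mathcal Tp$ and $\mathcal Tq\le2q$. Iterating a fixed number $j\ge L+2$ of times gives
$$\int_{\mathbb T}q_zp\le2^j\int_{\tilde J}q_zp+(Cn\beta)^j .$$
On $\tilde J$ we have $q_zp/n\lesssim e^{-\beta(\theta(|x-z|)-V(x))}$. For $x\in J$ we also have $|x+z|\ge|x-z|+\frac32$, so $-J$ contributes negligibly. Since $I\le L$, this proves $n^{-1}\int_{\mathbb T}q_zp\lesssim e^{-\beta I(z)}$. The same bound holds with $q_{-z}$, by evenness.

At each point, one of $q_z/n$, $q_{-z}/n$ and $p/n$ is at most $e^{-c\beta}$. Indeed, a point within distance $2$ of both $z$ and $-z$ lies outside $\tilde J$, where $p/n=e^{\beta k\star p}-1$. The triple product is therefore negligible, and item 1 follows.

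Next, (5) and the inequality $e^t-1-t\le t(e^t-1)$ give
$$0\le S\le q,\qquad S\doteq q\ \text{ on }|x|\le\tfrac78,\qquad S\le e^{-c\beta}q\ \text{ on }|x|\ge\tfrac98,$$
$$n(e^{\beta V}-1)\le P\le p,\qquad P\le e^{-c\beta}p\ \text{ outside }\tilde J .$$
By item 1 and Lemma 3.1(3), we may therefore restrict $P$ to $J$ and $S_{-z}$ to the arc $|x+z|\le\frac98$, with negligible error.

On $J$ we have $\frac14\le|x-z|\le L-1$, so $-q_z'$ has the sign of $x-z$ and $|q_z'|\doteq q_z$. Since $V>0$ in the interior of $J$, Laplace's method applies. The part of $J$ on either side of $z$ contributes a term of that sign and of size $\doteq\exp(-\beta\min[\theta(|x-z|)-V(x)])$, with the minimum over that part.

If $d\le L-3$, then $\frac38\le|x-z|\le L-1$ on the arc. Its contribution is negative for $z<L/2$ and positive for $z>L/2$. The size is $\doteq e^{-\beta\Theta(d)}$, because the minimizer in (3) is at most $\frac34$. If $d>L-3$, then $\Theta(d)\ge L-\frac92$, whereas $I(z)\le\operatorname{dist}(z,J)\le(L+3)/2-7$. In that case the arc is negligible. Collecting the positive and negative contributions proves item 2.

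Within $\frac14$ of a watershed, (4) gives $\operatorname{dist}(z,J)>1$ and $d>3$. Hence $q_z''\doteq q_z$ on all the retained sets, and the same evaluation proves item 3. ∎

### 3.3. Velocity and Relative Entropy

Fix a smooth even function $\phi$ on $\mathbb T$ with $\phi(x)=x$ on $[\frac14,L-\frac14]$. We measure the position of a cluster by $\int\phi\rho$. Along (1), its derivative is
$$U(\rho)=\int(\phi''+\beta\phi'\Phi_\rho')\rho=-\int\phi'\rho\,(\log\rho-\beta\Phi_\rho)'. \tag{8}$$

Let $B=J\cup[0,\frac14]\cup[L-\frac14,L]$. Let $\mathcal B\subset X^2$ be the set of pairs for which $x\in B$, or $y\in B$, or $|x-y|>1$, or $k(x+y)>0$. Outside $\mathcal B$, the kernel is exactly $1-(x-y)^2$. The antisymmetry of its derivative gives
$$U(\rho)=\iint u_0(x,y)\rho(x)\rho(y), \tag{9}$$
with a symmetric kernel $u_0=O(\beta)$ that vanishes almost everywhere outside $\mathcal B$.

For densities $\rho$ and $\nu$, write $H(\rho|\nu)=\int\rho\log(\rho/\nu)$ and $\Gamma(\rho|\nu)=\int\rho\,|(\log(\rho/\nu))'|^2$.

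**Lemma 3.3 (Estimates for $\bar\rho_z$).** *Uniformly for $z\in Z$, the density $\bar\rho_z$ concentrates at $z$, and*
$$\bar\rho_z^{\otimes2}(\mathcal B)\lesssim\eta,\qquad U(\bar\rho_z)\approx W^+-W^- .$$
*For large $\beta$, we also have $\Gamma(\rho|\bar\rho_z)\ge4\kappa H(\rho|\bar\rho_z)$ for all $\rho\in\mathcal X$.*

*Proof.* By Lemma 3.1(1), $\bar\rho_z\doteq e^{-\beta c_z}$, where $c_z=1-\Phi_z$. By symmetry, assume $z\le L/2$. Then $c_z=\min\{(x-z)^2,1\}$ except on two sets. On $J$ we have $c_z\ge\min\{I(z),\frac34\}$. On $[0,1-z)$, which is nonempty only if $z<1$, we have $c_z\ge2z^2-1\ge\Theta(2z)$.

Consequently, $c_z(x)<\gamma_2$ implies $x\notin B$, $|x-z|<\frac12$ and $c_z(x)=(x-z)^2$. This proves concentration. If a pair of such points lies in $\mathcal B$, then $x+y<1$ and $z<1$, so by (3)
$$c_z(x)+c_z(y)\ge2(z-\tfrac12)^2=\Theta(2z)\ge\gamma_2 .$$
This proves the bound on $\mathcal B$.

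By (7) and (8),
$$U(\bar\rho_z)=\beta\int\phi'\bar\rho_z\,(k\star\Delta_z)'-\beta\varepsilon_z\int\phi'\bar\rho_z\,(k\star\bar\rho_z)' .$$
Symmetrizing as in (9) shows that the last term is $\lesssim\eta\varepsilon_z$. Moreover, $\|\phi'\bar\rho_z\mathbf 1_X-Q_z\|_{L^1(\mathbb T)}\lesssim\eta$. Hence
$$U(\bar\rho_z)\approx\beta\int_{\mathbb T}Q_z(k\star\Delta_z)'=-\int_{\mathbb T}\alpha_z\Delta_z\approx-\frac1n\int_{\mathbb T}\alpha_zq_zN_z .$$
In the last step, $|\alpha_z|\lesssim\min\{1,q_z/n\}$ bounds the discarded terms by the triple product. Now apply (6) and Lemma 3.2(2).

For the last claim, let $\Psi=K(\cdot,z)$, replaced on $[0,1-z]$ by its value at $1-z$ if $z<1$. Then $\Psi$ is unimodal with maximum at $z$, and
$$0\le\Phi_z-\Psi\le\max\{v,2(1-z)_+^2\}\le\gamma_0 .$$
Let $\nu\propto e^{\beta\Psi}$ be a probability density. For $g\in H^1$, put $g_0=g-g(z)$ and $\mathcal E=\int g'^2\nu$. Cauchy–Schwarz and unimodality give $\int g_0^2\nu\le L^2\mathcal E$. The bound $\nu\ge e^{-\beta}/L$ gives $\sup g_0^2\le L^2e^\beta\mathcal E$. Thus $\operatorname{Ent}_\nu(g_0^2)\le\beta L^2\mathcal E$.

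Rothaus' inequality $\operatorname{Ent}_\nu(g^2)\le\operatorname{Ent}_\nu(g_0^2)+2\int g_0^2\nu$ now gives a logarithmic Sobolev constant $O(\beta)$ for $\nu$. By the Holley–Stroock lemma, passing to $\bar\rho_z$ multiplies this constant by at most $\exp(\operatorname{osc}\log(\bar\rho_z/\nu))\lesssim e^{\beta\gamma_0}$. See [18, Section 5.1] for both tools. The claim follows because $\gamma_1>\gamma_0$. ∎

Let $s(z)=\int\phi\bar\rho_z=z+o(1)$ and $\zeta_z=\alpha_z-\alpha_{-z}$. Then $\partial_z\log\bar\rho_z=-\zeta_z+\int\zeta_z\bar\rho_z$.

**Lemma 3.4 (Estimates near $\bar\rho_z$).** *On $Z$ we have $s'(z)\doteq1$. Let $z\in Z$, $\rho\in\mathcal X$, $u=\rho-\bar\rho_z$ and $H=H(\rho|\bar\rho_z)$. Suppose that $\int\phi u=0$, and that either $H\le\eta$ or $\rho\lesssim\bar\rho_z$. Then*
$$\int\rho\,|(k\star u)'|^2\lesssim\eta H,\qquad |U(\rho)-U(\bar\rho_z)|+\Big|\int\zeta_zu\Big|\lesssim\sqrt{\eta H}. \tag{10}$$

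*Proof.* Put $\lambda=\rho+\bar\rho_z$. The inequality $\int(\sqrt\rho-\sqrt{\bar\rho_z})^2\le H$ implies
$$\Big|\int gu\Big|^2\le2H\int g^2\lambda \tag{11}$$
for every bounded $g$. Also $\rho\le2\bar\rho_z+2(\sqrt\rho-\sqrt{\bar\rho_z})^2$. Either hypothesis therefore gives $\lambda^{\otimes2}(\mathcal B)\lesssim\eta$.

Since $\int u=\int\phi u=0$,
$$(k\star u)'(x)=\int\big[\partial_xK(x,y)+2(x-\phi(y))\big]u(y)\,dy .$$
The bracket is bounded and vanishes outside $\mathcal B$, so (11) gives the first estimate. The estimate for $U$ follows in the same way from $U(\rho)-U(\bar\rho_z)=\iint u_0(x,y)u(x)\lambda(y)$.

Let $m=\int_{\mathbb T}q\to1$. Since $q$ is even,
$$g(x):=\zeta_z(x)+2\beta m(\phi(x)-z)=\beta\int_{z-L}^{z+L}\big[k'(x-y)-k'(x+y)+2(\phi(x)-y)\big]q_z(y)\,dy .$$
The bracket vanishes on $X^2\setminus\mathcal B$. We have $q_z\le2\bar\rho_z$ on $X$, and the mass of $q_z$ outside $X$ is $\lesssim e^{-\beta/2}$. Hence $\int g^2\lambda\lesssim\eta$, and (11) bounds $\int\zeta_zu=\int gu$.

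Finally, taking variance and covariance under $\bar\rho_z$,
$$s'(z)=2\beta m\operatorname{Var}(\phi)-\operatorname{Cov}(\phi,g).$$
The covariance is $\lesssim\sqrt\eta$. The variance is $\doteq1$, because $\bar\rho_z\lesssim1$ and $\bar\rho_z$ concentrates where $\phi(x)=x$. ∎

## 4. Stationary Behavior and Stability

This section proves Theorems 2.2 and 2.3. We argue with sequences $\beta\to\infty$ and pass to weakly convergent subsequences. Note that $\rho\to\mu$ weakly implies $\Phi_\rho\to\Phi_\mu$ uniformly and $E(\rho)\to E(\mu)$.

### 4.1. Nearly Stationary Densities

Call $\rho\in\mathcal X$ *nearly stationary* if $D(\rho)\le e^{-2\beta}/\beta$. Set $\mu_*=\frac12(\delta_0+\delta_L)$.

**Lemma 4.1 (Limits).** *Let nearly stationary densities $\rho$ converge to $\mu$.*

1. *$\rho\doteq e^{\beta(\Phi_\mu-\max\Phi_\mu)}$. In particular, $\Phi_\mu$ is maximal on $\operatorname{supp}\mu$.*
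2. *If $\mu=\delta_z$, then $z\in\mathcal A\cup Z_0$.*
3. *If $E(\mu)\ge\frac12$, then $\mu$ is a Dirac mass or $\mu=\mu_*$.*

*Proof.* Let $g=(\rho e^{-\beta\Phi_\rho})^{1/2}$. Since $\Phi_\rho\ge0$, we have $4\int g'^2\le D(\rho)$, while $\max g^2\ge e^{-\beta\max\Phi_\rho}/L$. Hence, for a constant $c_\rho$,
$$\rho=c_\rho e^{\beta\Phi_\rho}\Big(1+O\big(D(\rho)^{1/2}e^{\beta\max\Phi_\rho/2}\big)\Big). \tag{12}$$
The error tends to zero because $\Phi_\rho\le2$. This proves item 1.

*Item 2.* Let $\Pi_0=\iint_{x+y<1}2(x+y)\rho(x)\rho(y)$, and define $\Pi_L$ symmetrically at the other end. Expanding $\int\rho(\log\rho-\beta\Phi_\rho)'$, whose absolute value is at most $D(\rho)^{1/2}$, gives
$$[\beta\Pi_0-\rho(0)]-[\beta\Pi_L-\rho(L)]-\beta\int V'\rho=O(e^{-\beta}). \tag{13}$$
The point $z$ maximizes $\Phi_z$. In the interior of $J$, this forces $z=A_i$ for some $i$. It also excludes $0<z\le\frac12$, because then $\Phi_z=2-2z^2-2x^2$ on $[0,z]$. Up to reflection, two cases remain to be excluded, and $\max\Phi_z=1$ in both.

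Suppose $\frac12<z<1$. Near $0$ we have $\Phi_\rho''\ge-4$ and $\Phi_\rho'(0)=0$. By (12), $\rho\ge c\rho(0)$ on $[0,\beta^{-1/2}]$. Pairing this interval with the mass near $z$ gives $\beta\Pi_0\ge c\sqrt\beta\,\rho(0)$. Pairs near $(\frac12,\frac12)$ give $\Pi_0\ge e^{-\beta/2-o(\beta)}$. So the first bracket in (13) is at least $e^{-\beta/2-o(\beta)}$. All other terms are $\lesssim e^{-3\beta/4}$, a contradiction.

Suppose $a_i-\frac74<z\le a_i-1$. Points just to the right of $a_i-1$ contribute at least $e^{-9\beta/16-o(\beta)}$ to $\int V'\rho$. Wherever $V'<0$, and within distance $1$ of the extremes, we have $|x-z|\ge1$ and $\rho\lesssim e^{-3\beta/4}$. This again contradicts (13).

*Item 3.* Let $\Lambda=\max\Phi_\mu=2E(\mu)-\int V\,d\mu\ge1-v$. At any support point $x\in[1,L-1]$,
$$\mu((x-1,x+1))\ge\Lambda-V(x)>\tfrac12, \tag{14}$$
and this mass exceeds $\frac34$ if $V(x)=0$.

Suppose the support lies in $[1,L-1]$ and has extreme points $x_1<x_2$. By (14), their open unit neighborhoods share positive mass. Hence $x_2-x_1<2$, and both $(x_1,x_1+1)$ and $(x_2-1,x_2)$ carry mass. The one-sided derivatives of $\Phi_\mu$ at the maxima $x_1,x_2$ then force $V'(x_1)<0<V'(x_2)$. By (A1) and (A3), this requires $x_2-x_1\ge4$, a contradiction.

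Otherwise, by symmetry, the support meets $[0,1)$. Then $\mu([0,2))\ge\Lambda/2>\frac38$. By (14) and the sentence after it, the support lies in $[0,3)\cup J\cup(L-1,L]$. These three sets do not interact. Denote their masses by $m_0$, $m$ and $m_L$.

- If $m>0$, then $\Lambda\le\min\{2(1-m),m+v\}$. This gives $2E(\mu)\le\Lambda+vm\le(2+4v-v^2)/3<1$, which is impossible.
- If $m=0$ and $m_L>0$, then $1\le\Lambda\le2\min\{m_0,m_L\}$. Since $K=2$ only at $(0,0)$ and $(L,L)$, this forces $\mu=\mu_*$.
- If $m=m_L=0$, let $x_2$ be the largest support point. If $x_2=0$, we are done. Otherwise, maximality at $x_2$ excludes any mass in $[x_2-1,x_2)$ from the even extension of $\mu$. Thus $\mu(\{x_2\})=\Lambda\ge1$. ∎

### 4.2. Existence and Uniqueness of the Stable States

**Proposition 4.2 (Consensus at $A$).** *Each $\delta_A$, $A\in\mathcal A$, has a weak neighborhood that contains exactly one stationary state $\rho^A$ for all large $\beta$. The form $\mathcal Q$ of this state is positive definite, and $\rho^A\to\delta_A$.*

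*Proof.* The point $A$ is the unique maximizer of $\Phi_A$ on $X$. For small $\delta$ and large $\beta$, the map $\mu\mapsto e^{\beta\Phi_\mu}/\int e^{\beta\Phi_\mu}$ therefore preserves the compact convex set of probability measures with $\int|x-A|\,d\mu\le\delta$. Schauder's theorem gives stationary states converging to $\delta_A$.

Let $\rho$ and $\tilde\rho$ be any two sequences of stationary states converging to $\delta_A$. For $0\le t\le1$, define the probability density $\nu_t\propto\rho^{1-t}\tilde\rho^{\,t}$ and the norm $\|h\|_t^2=\int h^2/\nu_t$. Every $\nu_t$ has exponentially small mass outside a fixed small interval $O$ around $A$.

On $O^2$, the kernel $K$ equals a polynomial $K_0$. It is $1-(x-y)^2$ if $A=A_i$, and $2-2(x-A)^2-2(y-A)^2$ if $A\in\{0,L\}$. For $h,\tilde h$ with zero integral, Cauchy–Schwarz gives
$$|(K-K_0)(h,\tilde h)|\le e^{-c\beta}\|h\|_t\|\tilde h\|_{t'} .$$
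If $A\in\{0,L\}$, then $K_0(h,\tilde h)=0$. If $A=A_i$, then $K_0(h,\tilde h)=2\int xh\int x\tilde h$.

In the latter case, up to an exponentially small error, $\log\nu_t$ agrees on $O$ with a function whose second derivative is $\beta(V''-2)\le-\beta(2+c)$. The Brascamp–Lieb inequality [18] bounds the variance of $\nu_t$ by $(1+o(1))/(\beta(2+c))$. In both cases, there is thus a constant $\vartheta<1$ with
$$\beta K(h,\tilde h)\le\vartheta\,\|h\|_t\|\tilde h\|_{t'} .$$
Taking $t=t'=0$ shows that $\mathcal Q$ is positive definite.

For uniqueness, put $h_t=\partial_t\nu_t$ and $u=\tilde\rho-\rho=\int_0^1h_t\,dt$. Stationarity gives
$$\int_0^1\|h_t\|_t^2\,dt=\int u\log(\tilde\rho/\rho)=\beta K(u,u)\le\vartheta\int_0^1\|h_t\|_t^2\,dt .$$
Hence $u=0$ for large $\beta$. Since the sequences were arbitrary, the proposition follows. ∎

### 4.3. Instability of All Other States

**Proposition 4.3 (Remote clusters).** *If stationary states converge to $\delta_{z_*}$ with $z_*\in Z_0$, then $z_*$ is a watershed, and the states are linearly unstable for large $\beta$.*

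*Proof.* Choose $z\to z_*$ with $s(z)=\int\phi\rho$. By Lemma 4.1(1), $\rho\doteq\bar\rho_z$, so Lemma 3.4 applies. By (7),
$$\log(\rho/\bar\rho_z)=\text{const}+\beta k\star(u+\Delta_z-\varepsilon_z\bar\rho_z).$$
Hence $4\kappa H\le\Gamma(\rho|\bar\rho_z)\lesssim\eta H+e^{-2\beta I(z)}$. It follows that
$$\sqrt H\lesssim\delta:=\kappa^{-1/2}e^{-\beta I(z)} .$$
Both $\sqrt\eta\,\delta$ and $\delta^2$ are negligible. Since $U(\rho)=0$, Lemmas 3.3 and 3.4 give $W^+\approx W^-$. By Lemma 3.2(2), $z_*$ is a watershed.

*Reduction of the second variation.* Write $\rho=\hat\rho_ze^\psi=Q_z+N_z+\omega$. Then
$$\omega=\Delta_z+\hat\rho_z(e^\psi-1),\qquad \psi=\text{const}+\beta k\star\omega .$$
By (11), $\|\omega\|_{L^1}\lesssim\delta$. Since $\rho$ and $\hat\rho_z$ have masses $1$ and $1+\varepsilon_z$, we also get $\|\psi\|_\infty\lesssim\delta$.

We test $\mathcal Q$ with the even function $h=\rho\zeta_z$, which approximately translates the cluster. Let $j=h-(q_z'-q_{-z}')$. This is the sum of $\alpha_z(N_z+\omega)$ and its reflection, so $\|j\|_{L^1}\lesssim\delta$. Since $\zeta_z=\beta k\star(q_z'-q_{-z}')$, we have $h/\rho-\beta k\star h=-\beta k\star j$. Therefore
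$$\mathcal Q(h)=-\tfrac12\int_{\mathbb T}\zeta_zj-\beta K(j,j)\approx-\int_{\mathbb T}(\alpha_z^2-\alpha_z\alpha_{-z})(N_z+\omega). \tag{15}$$
Moreover, $\int h=\int j\lesssim\delta$. Replacing $h$ by $h-\rho\int h$, which has zero integral, changes $\mathcal Q$ by $\lesssim\delta^2$.

*Evaluation.* For any function $b$ with $|b|\lesssim q_z/Q_z$, Lemma 3.2(1) gives
$$\int_{\mathbb T}b\,\omega\approx\int_{\mathbb T}b\,\Big(\frac{q_zN_z}n+Q_z\psi\Big). \tag{16}$$
Indeed, the other terms of $b\Delta_z$ are bounded by the triple product, $\int_{\mathbb T}|b|(\hat\rho_z-Q_z)\lesssim e^{-\beta I(z)}$, and $e^\psi-1-\psi\lesssim\delta^2$.

The equation for $\psi$ gives $\int_{\mathbb T}Q_z''\psi=\int_{\mathbb T}\alpha_z'\omega$. Using $Q''=(\alpha'+\alpha^2)Q$ and (16) with $b=\alpha_z'$, we obtain
$$\int_{\mathbb T}\alpha_z^2Q_z\psi\approx\frac1n\int_{\mathbb T}\alpha_z'q_zN_z .$$
Now use (16) with $b=\alpha_z^2$, the identity $S''=\alpha'q+\alpha^2Q$, and (6):
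$$\int_{\mathbb T}\alpha_z^2(N_z+\omega)\approx\frac1n\int_{\mathbb T}S_z''N_z=\frac1n\int_{\mathbb T}q_z''\Sigma_z .$$
For $b=\alpha_z\alpha_{-z}$, the terms containing $\psi$ or $p$ are negligible, because $|b|Q_z\lesssim q_zq_{-z}/n$. Thus
$$\int_{\mathbb T}\alpha_z\alpha_{-z}(N_z+\omega)\approx\frac1n\int_{\mathbb T}q_z'S_{-z}'=-\frac1n\int_{\mathbb T}q_z''S_{-z}.$$
Substituting into (15) gives $-\mathcal Q(h)\approx n^{-1}\int_{\mathbb T}q_z''(\Sigma_z+S_{-z})$. By Lemma 3.2(3), the right side is positive and dominates all negligible errors. ∎

*Proof of Theorem 2.2.* Suppose that, along a sequence $\beta\to\infty$, there are stationary states $\rho\to\mu$ with $\mathcal Q\ge0$ that differ from every $\rho^A$.

Let $x<y$ belong to $\operatorname{supp}\mu$. Take for $h$ the difference of the normalized restrictions of $\rho$ to small neighborhoods of $x$ and $y$. Then $\int h^2/\rho=O(1)$. Letting $\beta\to\infty$ in $\mathcal Q(h)\ge0$ and then shrinking the neighborhoods gives
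$$2-2k(y-x)+k(2x)+k(2y)-2k(x+y)\le0 .$$
If $y-x\ge1$, the left side is at least $2$. If $y-x<1$, it is a second difference of the convex function $t\mapsto k(t)+t^2$ on $\mathbb R$. This function must then be affine on $[2x,2y]$, so $x$ and $y$ both lie in $[0,\frac12]$ or both in $[L-\frac12,L]$.

Hence, if $\mu$ is not a Dirac mass, its whole support lies in one of these two intervals. But then $\Phi_\mu$ is strictly monotone on that interval, contrary to Lemma 4.1(1). So $\mu=\delta_z$, and $z\in\mathcal A\cup Z_0$ by Lemma 4.1(2). Proposition 4.2 excludes $z\in\mathcal A$, and Proposition 4.3 excludes $z\in Z_0$. ∎

### 4.4. Generic Convergence

The argument combines standard tools for gradient systems. Here $\beta\ge\beta_0$ is fixed, and constants may depend on it.

*Proof of Theorem 2.3.* We first show that every solution converges. Let $Y$ be the space of $H^1$ functions with zero integral. The $L^2$ gradient $\mathcal M(\rho)\in Y$ of $F$ is $\log\rho-\beta\Phi_\rho$ minus its average. The map $\mathcal M:\mathcal X\to Y$ is analytic. Its derivative is an isomorphism of $Y$ plus a compact operator, and so is Fredholm of index zero.

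Under these hypotheses, the Łojasiewicz–Simon inequality [19, Theorem 2] states that $\|\mathcal M(\rho)\|_Y\ge c|F(\rho)-F(\rho^*)|^\vartheta$ near any stationary state $\rho^*$, for some $\vartheta\in[\frac12,1)$. Near $\rho^*$ we also have $D^{1/2}\ge c\|\mathcal M\|_Y$ and $\|\rho_\tau\|_{H^{-1}}\le CD^{1/2}$. If $\rho^*$ is a limit point of an orbit, then while the orbit is near $\rho^*$,
$$\|\rho_\tau\|_{H^{-1}}\le-C\frac{d}{d\tau}\big(F(\rho)-F(\rho^*)\big)^{1-\vartheta}.$$
The $H^1$ and $H^{-1}$ topologies agree on the compact closure of the orbit. So an orbit that comes close enough to $\rho^*$ stays near it, has finite length in $H^{-1}$, and converges to $\rho^*$.

Now let $\rho^*$ be linearly unstable, and let $\mathcal S$ be the time-one map, acting on $L^2$ functions of mass one. Its derivative at $\rho^*$ is compact. Split $h=h_++h_-$, where $h_+$ is the component in the nonzero spectral subspace of eigenvalues greater than one, and choose norms adapted to this splitting.

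In a small closed ball around $\rho^*$, the map $\mathcal S$ preserves the condition $\|h_+\|>\|h_-\|$ on differences of points, and it expands such $h_+$ by a fixed factor. Let $\mathcal W$ be the closed set of points whose forward orbits remain in the ball. Differences of points of $\mathcal W$ must then satisfy $\|h_+\|\le\|h_-\|$.

If $\mathcal S^{-j}(\mathcal W)$ contained an open subset of $\mathcal X$, the derivative of $\mathcal S^j$ there would have its range in this cone. However, that range is dense among $L^2$ functions of zero integral. To see this, suppose $g(j)$ annihilates it, and solve the adjoint equation
$$-g_\tau=g''+\beta\Phi_\rho'g'-\beta k'\star(\rho g')$$
down to $\tau=0$. Then $g(0)$ is constant. Constants solve this equation, and its lower-order terms are bounded in $L^2$ by $C\|g'\|_{L^2}$. Backward uniqueness holds under this bound [20], so $g(j)$ is constant.

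Each $\mathcal S^{-j}(\mathcal W)$ is therefore nowhere dense in $\mathcal X$. The interiors of countably many such balls cover the unstable states, so the data converging to unstable states form a meager set. By Theorem 2.2, its complement is the union of the open basins of the $\rho^A$. Baire's theorem completes the proof. ∎

## 5. Capture of a Consensus

This section proves Theorem 2.4. Section 3 controls the solution while the cluster is in $Z$. A free energy barrier controls it afterwards.

### 5.1. Free Energy Barrier

Consider a density of mass $m$ and variance $\varsigma^2$, with interaction kernel $1-(x-y)^2$. Since Gaussians maximize entropy at a given variance, its free energy is at least
$$m\log m-\tfrac m2\log(2\pi e\varsigma^2)-\tfrac\beta2m^2(1-2\varsigma^2)\ \ge\ f(m):=m\log m+\tfrac m2\log\tfrac{\beta m}{\pi}-\tfrac\beta2m^2 .$$
Let $F_*=f(1)$. We place one *checkpoint* in each gap, at $3$, at $b_i+3$ for $0<i<G$, and at $L-3$. Each checkpoint is at distance at least $2$ from $J$ and at least $3$ from the extremes.

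**Lemma 5.1 (Barrier).** *Let $\rho\in\mathcal X$ satisfy $F(\rho)\le F_*-e^{-\beta\gamma_4}$. For large $\beta$, the median of $\rho$ is not a checkpoint. If such densities are also nearly stationary, then each of their weak limits is $\delta_A$ for some $A\in\mathcal A$.*

*Proof.* Let $\rho\to\mu$. Since $F\ge-\beta E-\log L$ and $F_*=-\beta/2+O(\log\beta)$, we have $E(\mu)\ge\frac12$.

*Step 1: if the medians equal a checkpoint $x_c$, then $\mu=\delta_{x_c}$ or $\mu=\mu_*$.* Split $\mu=\mu_1+\mu_2$ into parts of mass $\frac12$ on $[0,x_c]$ and $[x_c,L]$. For either part $\mu_j$, let $t=t_j$ be its mass at distance less than $1$ from $x_c$. Let $b$ be its mass at distance less than $1$ from the extreme, and $m$ its mass in $J$. These three sets do not interact, so
$$2E(\mu_j)+t^2\le\tfrac14+(t-b)^2-2m(t+b)+2vm\le\tfrac14+y^2-2my+2vm,$$
where $y=t+b\in[0,\frac12-m]$.

The right side is convex in $y$. Its endpoint values are $\frac14+2vm<\frac12$ and $\frac12-m(2-3m-2v)$. Hence $2E(\mu_j)+t_j^2\le\frac12$, with equality only if $m=0$ and $\{t,b\}=\{0,\frac12\}$. Since $K(\mu_1,\mu_2)\le t_1t_2$, we get $2E(\mu)\le1-(t_1-t_2)^2$. Equality must hold throughout, which leaves only $\delta_{x_c}$ and $\mu_*$.

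*Step 2: $\mu=\delta_z$ with $z\in Z_0$ is impossible.* Let $\xi\to0$ be the mass of $\rho$ outside $[z-\frac12,z+\frac12]$. On this interval the kernel is $1-(x-y)^2$ and $V=0$. Outside it, $\Phi_z\le\frac34$. Hence
$$F(\rho)\ge f(1-\xi)-\beta(\tfrac34+o(1))\xi+\xi\log\frac\xi L=F_*+\beta(\tfrac14+o(1))\xi+\xi\log\frac\xi L. \tag{17}$$
Minimizing over $\xi$ gives $F(\rho)\ge F_*-e^{-\beta/4+o(\beta)}$. This contradicts $\gamma_4<\frac14$.

*Step 3: $\mu=\mu_*$ is impossible under either hypothesis.* Let $m_0$ and $m_L$ be the masses of $\rho$ on $[0,\frac12]$ and $[L-\frac12,L]$, and put $\xi=1-m_0-m_L$. Outside these intervals, $\Phi_{\mu_*}\le\frac34$. By even reflection, (17) holds with $f(1-\xi)$ replaced by
$$\tfrac12f(2m_0)+\tfrac12f(2m_L)\ge f(1-\xi)-C\beta(m_0-m_L)^2 .$$
The same contradiction follows once $|m_0-m_L|\le\xi+Ce^{-\beta/5}$. If the median is a checkpoint, this holds because $m_0,m_L\le\frac12$.

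If $\rho$ is nearly stationary, then $\xi\lesssim e^{-\beta/4}$, and the error in (12) is $\lesssim e^{-\beta/2}$. On $[0,\frac12]$,
$$\Phi_\rho(x)=2m_0-2m_0x^2-2\int_0^{1/2}y^2\rho+O(\xi).$$
So $\rho$ is a half-Gaussian there, up to a relative error $\lesssim e^{-\beta/4}$. This gives $2\beta\int_0^{1/2}y^2\rho=\frac12+O(e^{-\beta/5})$. Integrating (12) then yields
$$m_0^{3/2}e^{-2\beta m_0}=c_\rho\sqrt{\pi/(8e\beta)}\,\big(1+O(e^{-\beta/5})\big).$$
The same identity holds for $m_L$. Taking logarithms gives $m_0-m_L=O(e^{-\beta/5})$, as required.

The checkpoints lie in $Z_0$, so Steps 1–3 prove the first claim. The second follows from Lemma 4.1 and Steps 2–3. ∎

### 5.2. Drift and Capture Time

*Proof of Theorem 2.4.* We follow the solution through three stages.

*Formation of the cluster.* Put $y=x-z_0$ and $O=\{|y|\le\frac12\}$, and let $\xi(\tau)$ be the mass outside $O$. By (9), $|U(\rho)|\le C\beta\xi$. On $O$,
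$$\beta\Phi_\rho'=-2\beta y+O\Big(\beta\xi+\beta\Big|\int\phi\rho-z_0\Big|\Big). \tag{18}$$
For $\tau\le1$, the error is $O(1)$ as long as $\xi\le\beta^{-2}$.

Let $\chi=\exp\big((\beta-\sqrt\beta)\min\{y^2,\frac14\}\big)$. This function is constant outside $O$, and the singular part of $\chi''$ is negative. On $O$,
$$\chi''+\beta\Phi_\rho'\chi'\le(C\beta-2\beta^{3/2}y^2)\chi\le e^{o(\beta)} .$$
Hence $\int\chi\rho\le e^{\beta\ell^2}+e^{o(\beta)}$, and $\xi\lesssim e^{-\beta\gamma_4}$. By continuity, this holds on all of $[0,1]$. It also gives $\int\phi\rho-z_0\lesssim e^{-\beta\gamma_4}$.

Let $\nu\propto e^{-\beta y^2}$ on $X$. The Bakry–Émery inequality [18] gives $\Gamma(\rho|\nu)\ge4\beta H(\rho|\nu)$. With (18),
$$\frac d{d\tau}H(\rho|\nu)\le-\tfrac12\Gamma(\rho|\nu)+\tfrac12\int\rho\,|\beta\Phi_\rho'+2\beta y|^2\le-2\beta H(\rho|\nu)+e^{-\beta\gamma_4+o(\beta)} .$$
The initial value is $O(\beta)$, so $H(\rho(1)|\nu)\lesssim e^{-\beta\gamma_4}$. Since $E(\rho)\ge\frac12-\int y^2\rho-C\xi$, it follows that
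$$F(\rho(1))\le F_*+e^{-\beta\gamma_4+o(\beta)}. \tag{19}$$

By Lemma 3.1, $\bar\rho_{z_0}$ is within $\lesssim e^{-\beta/4}$ of $q_{z_0}\mathbf 1_O$ in $L^1$. Together with (5) and the evenness of $q$, this gives $s(z_0)-z_0\lesssim e^{-\beta/4}$ and $\log(\nu/\bar\rho_{z_0})\lesssim e^{-\beta/4}$ on $O$. Outside $O$, this logarithm is $O(\beta)$.

Define $z(\tau)$, in the component of $Z$ containing $z_0$, by $s(z(\tau))=\int\phi\rho(\tau)$. Put $H=H(\rho(\tau)|\bar\rho_{z(\tau)})$. Since $s'\doteq1$ and $\partial_z\log\bar\rho_z=O(\beta)$, we conclude that
$$|z(1)-z_0|+H(1)\lesssim e^{-\beta\gamma_4}.$$

*Slow drift.* As long as $z\in Z$ and $H\le\eta$, the identity $s'(z)\dot z=U(\rho)$ and Lemmas 3.3 and 3.4 give
$$|\dot z|\lesssim e^{-\beta I(z)}+\sqrt{\eta H}\lesssim\eta .$$
By (7),
$$\dot H=-\Gamma(\rho|\bar\rho_z)+\beta\int\rho\,\Big(\log\frac\rho{\bar\rho_z}\Big)'\big(k\star(u+\Delta_z-\varepsilon_z\bar\rho_z)\big)'+\dot z\int\zeta_zu .$$
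Young's inequality, (10) and the logarithmic Sobolev inequality now yield
$$\dot H\le-\tfrac12\Gamma(\rho|\bar\rho_z)+e^{o(\beta)}\big(\eta H+e^{-2\beta I(z)}\big)\le-\kappa H+e^{-2\beta I(z)+o(\beta)}. \tag{20}$$
The right side is negative when $H=\eta$. So $H\le\eta$ persists until the time $\tau_2$ at which $z$ reaches an endpoint of its component.

Since $I$ is Lipschitz and $|\dot z|\lesssim\eta$, the function $\tilde H=He^{2\beta I(z)}$ satisfies
$$\frac{d\tilde H}{d\tau}\le-\frac\kappa2\tilde H+e^{o(\beta)},\qquad \tilde H(1)\le e^{C\beta}.$$
Put $\tau_1=1+\beta^2/\kappa$. Then $z=z_0+o(1)$ on $[1,\tau_1]$, and $H\lesssim e^{-2\beta I(z)}/\kappa$ on $[\tau_1,\tau_2]$. On the latter interval $\sqrt{\eta H}$ is negligible, so $U(\rho)\approx W^+-W^-$.

Because $z_0$ is not a watershed, Lemma 3.2(2) shows that $z$ moves monotonically towards $A$, with
$$|\dot z|\doteq e^{-\beta I(z)}. \tag{21}$$
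The continuous function $I$ decreases along this motion. Integrating (21) gives $\tau_2\doteq e^{\beta I(z_0)}$. Up to time $\tau_2$, the mean opinion stays at distance at least $\frac34-o(1)$ from $A$. Hence $T\ge\tau_2$, which is the lower bound.

*Capture.* By (21), the passage from $I(z)=\gamma_3$ to $I(z)=\gamma_2$ takes time $\lesssim e^{\beta\gamma_3}$. During this passage, $\int\phi\rho$ changes by at least a fixed positive amount. By (8), $U^2\le CD$. Cauchy–Schwarz in time shows that the passage dissipates at least $e^{-\beta\gamma_3-o(\beta)}$. With (19) and $\gamma_3<\gamma_4$, we obtain
$$F(\rho(\tau))\le F_*-e^{-\beta\gamma_4}\qquad\text{for all }\tau\ge\tau_2 .$$

The checkpoint of the gap lies in the interior of the component of $Z$. At time $\tau_2$, the density is concentrated at the endpoint of this component on the side of $A$. So no checkpoint separates the median from $A$. The median is continuous in time, and by Lemma 5.1 it never crosses a checkpoint afterwards. Distinct points of $\mathcal A$ are separated by checkpoints. Lemma 5.1 therefore shows that every nearly stationary density in the closure of $\{\rho(\tau):\tau\ge\tau_2\}$ is weakly $o(1)$-close to $\delta_A$.

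This applies to all limit points of the solution. By Proposition 4.2, they all equal $\rho^A$, so the solution converges to $\rho^A$. Finally, the total dissipation is $O(\beta)$, so the solution is nearly stationary at some time in $[\tau_2,\tau_2+C\beta^2e^{2\beta}]$. Hence $T\le\tau_2+C\beta^2e^{2\beta}$, which is the upper bound. ∎

## 6. Final Remarks

For weak, separated, single-peaked groups of radicals and small noise, we have determined all stable states of the macroscopic model and shown that they attract generic solutions. A narrow consensus is drawn to them from beyond the confidence range. The positions of the radicals fix the watersheds up to a fraction of $R$. Within Assumption 2.1, their masses change the exponent $I$ by at most $\frac12$.

The results have several limits. The threshold $\beta_0$ is not explicit and depends on the radicals. We do not claim that the constants $\frac14$ and $6$ in Assumption 2.1 are optimal. Condition (A1) requires $R<1/12$, so it does not cover the value $R=0.1$ simulated in [7]. Theorem 2.4 does not identify the state selected by a broad initial density, such as the uniform one.

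The stable states at the extremes come from the mirror image, and we have not treated the no-flux condition favored in [9]. Our theorems also concern only the FP equation. Heuristically, the drift (21) dominates the random walk of a finite cluster only when the population exceeds about $e^{\beta I}$.
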